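# The Coordination Threshold of Multi-Level Power-Imbalance Allocation Control for Lossless Power Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *Multi-Level Power-Imbalance Allocation Control* (MLPIAC), the control areas exchange their marginal costs. We ask how strong this exchange must be to guarantee local stability on every lossless network with at most $m$ areas. Let $\kappa$ bound the ratio between the largest and the smallest product of control price and damping. Let $k_1,k_2$ be the gains of the area controllers, and assume that $k_1$ times each inertia-to-damping ratio is at most $1/(8\sqrt\kappa)$. For large $\kappa$, the required strength is of exact order $\min\{m,\ln\kappa\}\sqrt{\ln\kappa}$ if $k_2/k_1\ge30\sqrt\kappa/\ln\kappa$. It is of exact order $\kappa k_1/k_2$ if $m\ge\ln\kappa$ and $k_2/k_1$ is below a small multiple of $\sqrt\kappa/\ln\kappa$. With many areas, raising $k_2$ by a bounded factor therefore lowers the requirement from order $\sqrt\kappa\ln\kappa$ to order $(\ln\kappa)^{3/2}$. The logarithmic law depends on the signs of the line weights: for general positive semidefinite network matrices, the requirement is at least of order $\sqrt\kappa$.

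## I. Introduction

The frequency of a power system drifts whenever generation and demand differ. Primary control arrests the drift, secondary control removes the remaining offset, and tertiary control schedules the operating point. This paper concerns secondary control laws that also minimize a quadratic control cost.

Such laws may be centralized [2], [3] or distributed [4], [5]. Their stability is usually proven with an energy function, or by time-scale separation for a fixed plant [6]. Network-independent stability criteria for decentralized controllers are given in [7].

Xi, Lin, Shen and van Schuppen [1] combined the two architectures in MLPIAC. Each area is dispatched centrally, and the areas run a consensus protocol on their marginal costs. The strength of the protocol is $k_3\lambda_{\min}$, the consensus gain times the spectral gap of the communication network. An area weights its frequency measurements by the damping coefficients $D_i$, but allocates its input by the prices $\alpha_i$. The mismatch is measured by $\kappa=(\alpha D)_{\max}/(\alpha D)_{\min}$. The stability analysis in [1] assumes

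$$k_3\lambda_{\min}>\kappa\,k_1/k_2-1/2,\tag{1}$$

and leaves the relaxation of this condition open. The later performance analysis [8] treats homogeneous nodes, for which $\kappa=1$.

The coordination was introduced to reduce cost. We ask how much of it stability itself demands, and whether having few areas helps. We know of no earlier determination of this quantity. Our contributions, for sufficiently small $k_1$, are:

(i) for large $k_2/k_1$, the worst-case requirement is found up to absolute constants, for all $\kappa>1$ and $m\ge2$;

(ii) for $m\ge\ln\kappa$, a jump from polynomial to polylogarithmic growth is located at $k_2/k_1$ of order $\sqrt\kappa/\ln\kappa$;

(iii) it is shown that no argument based only on positive semidefiniteness of the network matrix can give the logarithmic law.

The upper bound uses the $L^p$ sector inequality of Liskevich and Perelmuter [9] (see also [10]), with an exponent that depends on the frequency. One lower bound uses wave-packet pseudomodes, a standard device for nonnormal matrices [11]. Amplification along biased chains with a uniform spectral gap is also known from vehicle platoons [12]. Losses, delays, actuator dynamics and regions of attraction are outside our scope.

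Section II gives the model. Section III defines the threshold and derives its first properties. Section IV states and proves the main theorem, Section V evaluates the explicit bounds, and Section VI concludes.

## II. Dynamic model and secondary control

We use the model of [1]. The nodes are either controlled ($\mathcal V_K$) or passive ($\mathcal V_P$), and each line has a susceptance $B_{ik}>0$:

$$
\begin{aligned}
\dot\theta_i=\omega_i,\qquad M_i\dot\omega_i&=P_i-D_i\omega_i-\sum_kB_{ik}\sin(\theta_i-\theta_k)+u_i,&&i\in\mathcal V_K,\\
0&=P_i-\sum_kB_{ik}\sin(\theta_i-\theta_k),&&i\in\mathcal V_P.
\end{aligned}
$$

Here $P_i$ is constant, $D_i>0$ and $M_i\ge0$. The nodes with $M_i=0$ are the frequency dependent devices.

The controlled nodes have prices $\alpha_i>0$ and are partitioned into nonempty areas. Let $R_{ir}=1$ if node $i$ is in area $r$, and $R_{ir}=0$ otherwise. Put $a_i=1/\alpha_i$, $A=\operatorname{diag}(a_i)$, $A_R=R^TAR$, $M=\operatorname{diag}(M_i)$ and $D=\operatorname{diag}(D_i)$. With gains $k_1,k_2,k_3>0$ and the Laplacian $L$ of an undirected communication graph on the areas, MLPIAC is

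$$
\dot\eta=R^TD\omega+k_3L\lambda,\qquad \dot\xi=-k_1(R^TM\omega+\eta)-k_2\xi,\qquad A_R\lambda=k_2\xi,
$$

with $u_i=a_i\lambda_r$ for node $i$ in area $r$. The smallest nonzero eigenvalue of $LA_R^{-1}$ is denoted by $\lambda_{\min}$.

**Assumption 2.1.** The power network and the communication network are connected. The closed loop has a synchronous state with $|\theta_i^*-\theta_k^*|<\pi/2$ on every line.

We call the system *stable* if its linearization at this state, in relative angles, is Hurwitz. The state is then locally exponentially stable. We call it *unstable* if the linearization has an eigenvalue with positive real part. The state of the nonlinear system is then unstable as well.

**Problem 2.2.** Find how large $k_3\lambda_{\min}$ must be to guarantee stability when only bounds on the mismatch, the inertia and the number of areas are known.

We write $j=\sqrt{-1}$ and $\mathbf 1$ for a vector of ones. The symbols $\gtrsim$ and $\asymp$ denote one-sided and two-sided inequalities up to positive absolute constants.

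## III. Coordination threshold

### A. Definition of the threshold

**Definition 3.1.** Fix $k_1,k_2>0$, $\kappa>1$, $\tau\ge0$ and $m\in\{2,3,\dots,\infty\}$. Consider all systems that satisfy Assumption 2.1, have between $2$ and $m$ areas, and obey

$$\max_i\alpha_iD_i\le\kappa\min_i\alpha_iD_i,\qquad M_i\le\tau D_i .$$

The *coordination threshold* $\Gamma_m$ is the supremum of $k_3\lambda_{\min}$ over those that are not stable.

Thus $\Gamma_m$ is the least number such that $k_3\lambda_{\min}>\Gamma_m$ guarantees stability throughout the class. We abbreviate

$$c=k_3\lambda_{\min},\qquad \rho=k_2/k_1,\qquad \mu=k_1\tau,\qquad \ell=\ln\kappa .$$

### B. Properties of the threshold

After linearization and elimination of the passive nodes, the network is described by the Laplacian $K$ of a connected graph on $\mathcal V_K$ with positive weights [13]. Put

$$Z(s)=s^2M+sD,\qquad q(s)=\frac{s(s+k_2)}{k_1k_2}.$$

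Eliminating $\eta$ and $\xi$ shows that $s\neq0$ is an eigenvalue if and only if

$$(Z+K)\theta=AR\lambda,\qquad (qA_R+k_3L)\lambda+R^TZ\theta=0\tag{2}$$

has a nonzero solution. Define

$$C=k_3LA_R^{-1},\qquad S=Z(Z+K)^{-1},\qquad F=R^TSARA_R^{-1},$$

and let $\mathcal H$ be the space of complex area vectors with zero sum. Since $\mathbf 1^TC=0$ and $\mathbf 1^TF=\mathbf 1^T$, both $C$ and $F$ leave $\mathcal H$ invariant. On $\mathcal H$, put $G=(q+C)^{-1}$ and $T=GF$.

**Proposition 3.2.** (a) A number $s\ne0$ with $\operatorname{Re}s\ge0$ is an eigenvalue if and only if $q+C+F$ is singular at $s$.

(b) If $I+tT(j\nu)$ is nonsingular for all $\nu>0$ and $t\in(0,1]$, then the system is stable.

*Proof:* (a) For such $s$, the Hermitian part of $(Z+K)/s$ is at least $D$. Hence $Z+K$ is invertible, and (2) becomes $(q+C+F)u=0$ with $u=A_R\lambda$.

(b) The same bound gives $S(s)=O(1+|s|)$ in the closed right half-plane. For each $a>0$, the roots of $q+a$ have negative real part. Therefore $T$ has no pole in the closed right half-plane and vanishes at infinity. Also $T(0)=0$, because $SK=(I-S)Z$ vanishes at $0$ and the range of $K$ consists of all zero-sum vectors.

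By hypothesis and conjugation, $\det(I+tT)$ has no imaginary zero for $t\in[0,1]$. By the argument principle, $\det(I+T)$ has no zero in the closed right half-plane. A null vector $u$ in (a) satisfies $(1+q)\mathbf 1^Tu=0$, so it lies in $\mathcal H$. This excludes all eigenvalues $s\neq0$ with $\operatorname{Re}s\ge0$.

At an equilibrium of the linearization in relative angles, all frequencies are equal. Summing the equations for $\eta$ shows that they vanish, and then $L\lambda=0$. Summing the node equations gives $\mathbf 1^TA_R\lambda=0$. Thus $\lambda,\xi,\eta$ and the relative angles vanish, and $0$ is not an eigenvalue. $\square$

A quadratic estimate now gives an explicit bound.

**Proposition 3.3.** Let $\mu\sqrt\kappa\le2$ and $\delta=\min\{\rho,\sqrt\kappa\}$. Then

$$\Gamma_m\le\frac{(\kappa-\delta)^2}{4\kappa\delta}.$$

In particular, $\Gamma_m\le\kappa/(4\rho)$ if $\rho\le\sqrt\kappa$, and $\Gamma_m\le\sinh^2(\ell/4)$ if $\rho\ge\sqrt\kappa$.

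*Proof:* A common scaling of $A$ and $L$ leaves $C$ and $F$ unchanged, so we may assume $d_i:=\alpha_iD_i\in[1,\kappa]$. Let $c$ exceed the bound. Suppose that $(I+tT(j\nu))u=0$, with $u\in\mathcal H$, $t\in(0,1]$ and $\nu=k_1y>0$. Then $q=jy-y^2/\rho$. Put

$$\lambda=A_R^{-1}u,\qquad\omega=j\nu(Z+K)^{-1}AR\lambda,\qquad z_i=d_i+j\nu\alpha_iM_i,$$

and write $\lambda_i$ for $(R\lambda)_i$. With $\zeta=\delta+2jy$ and $\beta=\operatorname{Re}((q+c)/\zeta)$, we have

$$|\zeta|^2\beta=\delta(c-y^2/\rho)+2y^2\ge\delta c+y^2 .$$

Multiply the first equation of (2) by $\omega^*$, multiply $(q+C+tF)u=0$ by $\lambda^*/(t\zeta)$, and add the real parts. Using $k_3\lambda^*L\lambda\ge c\lambda^*A_R\lambda$ and $\beta/t\ge\beta$, we obtain

$$\sum_ia_i\Big(d_i|\omega_i|^2+\operatorname{Re}\big[(z_i/\zeta-1)\bar\lambda_i\omega_i\big]+\beta|\lambda_i|^2\Big)\le0 .$$

Both $k_1\alpha_iM_i$ and $2$ lie in $[0,2\sqrt{d_i}]$. Since $\delta^2\le\kappa$, the function $(d-\delta)^2/d$ on $[1,\kappa]$ is largest at $d=\kappa$. Hence

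$$\frac{|z_i-\zeta|^2}{4d_i}\le\frac{(\kappa-\delta)^2}{4\kappa}+y^2<|\zeta|^2\beta .$$

Each summand is therefore positive definite, and $u=0$. Proposition 3.2 applies. $\square$

For later use, let $K=wff^T$ with $f\ne0$, and let $M$ be proportional to $D$, so that $Z=\sigma(s)D$. Every root with $\operatorname{Re}s>0$ of

$$\sigma/w+f^TD^{-1}f=f^TD^{-1}AR\big((1+q)A_R+k_3L\big)^{-1}R^Tf\tag{3}$$

is an eigenvalue. Indeed, $\lambda=((1+q)A_R+k_3L)^{-1}R^Tf$ and $\theta=(\sigma D)^{-1}(AR\lambda-f)$ then satisfy $K\theta=f$ and solve (2). By continuity, the instability persists when weak lines are added to connect the network.

**Remark 3.4.** The two proofs above use only that $K$ is positive semidefinite with kernel spanned by $\mathbf 1$. In that larger class, the bound $\sinh^2(\ell/4)\sim\sqrt\kappa/4$ is exact. Take the areas $\{1,2\}$ and $\{3,4\}$, with $A=I$, $D=\operatorname{diag}(1,\kappa,1,\kappa)$, $w=1$ and $f=(1,\sqrt\kappa,-1,-\sqrt\kappa)^T$. Then (3) reads

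$$(1+\sigma/4)(1+q+c)=\cosh^2(\ell/4),$$

which has a positive root whenever $c<\sinh^2(\ell/4)$. Any improvement must use the signs of the line weights.

## IV. Stability analysis of MLPIAC

**Assumption 4.1.** The gain $k_1$ satisfies $k_1\tau\sqrt\kappa\le1/8$.

**Theorem 4.2.** Let Assumption 4.1 hold.

(a) For all $\kappa>1$ and $2\le m\le\infty$, if $\rho\ge\sqrt\kappa\,\min\{1,30/\ell\}$, then

$$\Gamma_m\asymp\min\{\ell^2,\ \ell^{3/2},\ m\,\ell^{1/2}\}.$$

The lower bound holds for all $k_1,k_2$ and $\tau$.

(b) There is an absolute constant $\gamma_0\in(0,1]$ with the following property. Let $\ell\ge16$. If $m\ge\ell$ and $\rho\le\gamma_0\sqrt\kappa/\ell$, or if $m\ge6$ and $\rho\le\gamma_0\kappa^{3/8}$, then

$$\Gamma_m\asymp\kappa/\rho .$$

**Remark 4.3.** For the critically damped choice $k_2=4k_1$ used in [1], [8], the threshold grows linearly in $\kappa$ once six areas are allowed. For large $\kappa$ and $m\ge\ell$, it falls from order $\sqrt\kappa\,\ell$ to order $\ell^{3/2}$ between $\rho=\gamma_0\sqrt\kappa/\ell$ and $\rho=30\sqrt\kappa/\ell$. Beyond this point the threshold is of order $m\sqrt\ell$ up to $m\approx\ell$, and further areas cost only a bounded factor.

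**Remark 4.4.** Condition (1) has the right order in regime (b), but it is not sufficient in general. It holds for every $c>0$ when $\rho\ge2\kappa$, whereas Proposition 4.9 gives unstable systems for every $\rho$. So [1, Theorem 4.2(b)] needs a further hypothesis. In its proof, one constant $c_d$ must lie in an interval attached to each node, and (1) does not ensure that these intervals intersect.

### A. The logarithmic upper bound

For $\epsilon\in(0,1/2]$, define $p\in(1,2]$ and $\psi\in(0,\pi/2]$ by

$$1/p=1-\epsilon,\qquad\cos\psi=1-2\epsilon .$$

Then $\sin^2\psi=4\epsilon(1-\epsilon)\ge2\epsilon$. For a positive diagonal matrix $W$, put

$$\|f\|_W=\Big(\sum_iW_{ii}\,|f_i/W_{ii}|^p\Big)^{1/p}.$$

In this subsection, operator norms on $\mathcal H$ are those induced by $\|\cdot\|_{A_R}$.

**Lemma 4.5.** Let $s=jk_1y$ with $y>0$. Whenever the denominators are positive,

$$\|F\|\le\frac{\kappa^\epsilon(1+\mu y)}{\sin\psi-\mu y\cos\psi},\qquad \|G\|\le\frac1{y\,(\sin\psi-(y/\rho)\cos\psi)} .$$

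*Proof:* Write $x^\sharp$ for the vector with entries $|x_i|^{p-2}\bar x_i$, taken as $0$ where $x_i=0$. Let $\nu=k_1y$ and $f=(D+j\nu M)\omega+K\omega/(j\nu)$, so that $Sf=(D+j\nu M)\omega$. Multiply by $je^{-j\psi}(\omega^\sharp)^T$ and take real parts. The term containing $K$ is nonnegative by Lemma A.1, so Hölder's inequality gives

$$(\sin\psi-\mu y\cos\psi)\,\|D\omega\|_D\le\|f\|_D .$$

Moreover $\|Sf\|_D\le(1+\mu y)\|D\omega\|_D$. Passing to the norm $\|\cdot\|_A$ costs a factor $\kappa^\epsilon$, since

$$(\alpha D)_{\max}^{-\epsilon}\|f\|_A\le\|f\|_D\le(\alpha D)_{\min}^{-\epsilon}\|f\|_A .$$

The map $ARA_R^{-1}$ is an isometry from $\|\cdot\|_{A_R}$ to $\|\cdot\|_A$. By Jensen's inequality, $R^T$ is a contraction in the opposite direction. This proves the first bound.

For the second, multiply $f=(qA_R+k_3L)\lambda$ by $e^{-j\psi}(\lambda^\sharp)^T$ and argue in the same way, using $\operatorname{Re}(e^{-j\psi}q)=y\sin\psi-(y^2/\rho)\cos\psi$. $\square$

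**Proposition 4.6.** Let Assumption 4.1 hold, with $\ell\ge30$ and $\rho\ge\rho_0:=30\sqrt\kappa/\ell$. Put $h=\min\{m,\ell\}$. Then $\Gamma_m\le320\,h\sqrt\ell$.

*Proof:* Let $c\ge320h\sqrt\ell$ and $s=jk_1y$ with $y>0$. Choose the smallest $\epsilon\in[1/\ell,1/2)$ for which $\tan\psi\ge2y/\rho_0$. Both $\mu$ and $1/\rho$ are at most $1/\rho_0$. Lemma 4.5 therefore gives $\|G\|\le2/(y\sin\psi)$ and

$$\|T\|\le\frac{4\mu\kappa^\epsilon}{\sin^2\psi}+V,\qquad V:=\frac{2\kappa^\epsilon\|G\|}{\sin\psi}\le\frac{4\kappa^\epsilon}{y\sin^2\psi}.$$

Since $\kappa^\epsilon/\epsilon$ increases on $[1/\ell,1/2]$, the first term is at most $2\mu\kappa^\epsilon/\epsilon\le4\mu\sqrt\kappa\le1/2$. We show that $V\le1/3$ in each of three cases.

(i) Suppose $\epsilon>1/\ell$. Then $y=\frac12\rho_0\tan\psi$, and $\kappa^\epsilon=\sqrt\kappa\,e^{-(\ell\cos\psi)/2}$ gives

$$V\le\frac8{30}\cdot\frac{\ell\cos\psi\;e^{-(\ell\cos\psi)/2}}{\sin^3\psi}.$$

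If $\cos\psi\le1/2$, the last fraction is at most $(2/e)(4/3)^{3/2}<1.14$. Otherwise it is at most $\ell e^{-\ell/4}(\ell/2)^{3/2}$, which is below $1$ for $\ell\ge30$. Hence $V<1/3$.

(ii) Suppose $\epsilon=1/\ell$ and $y\ge20\ell$. Then $V\le2e\ell/y\le e/10<1/3$.

(iii) Suppose $\epsilon=1/\ell$ and $y<20\ell$. Put $t_*=5h/c$. By Lemma B.1, $e^{-tC}$ is a contraction and $\|e^{-t_*C}\|\le1/e$. Thus $\|e^{-tC}\|\le e^{1-t/t_*}$. Also

$$-\operatorname{Re}q=\frac{y^2}{\rho}\le\frac{40}{3}\ell^3e^{-\ell/2}\le1\le\frac1{2t_*}.$$

From $G=\int_0^\infty e^{-qt}e^{-tC}dt$ we get $\|G\|\le2et_*$. Hence $V\le20e^2(h/c)\sqrt{\ell/2}<1/3$.

At each frequency, $T$ thus has norm at most $5/6$ in some induced norm, and so its spectral radius is at most $5/6$. Proposition 3.2 applies. $\square$

### B. Slow instabilities

We first turn a pair of coupled graph equations into an unstable power system. Let $K_B$ and $L_0$ be Laplacians of connected graphs on a set of buses and on a set of areas. Give the buses positive weights $D_B=\operatorname{diag}(D_b)$ and the areas positive weights $A_R=\operatorname{diag}(a_r)$. Put

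$$\mathcal K=D_B^{-1}K_B,\qquad\mathcal C=A_R^{-1}L_0 .$$

Let $X=(X_{br})$ and $Y=(Y_{rb})$ be row-stochastic matrices with positive entries. Write $x\equiv x'$ if $x-x'$ is a multiple of $\mathbf 1$.

**Lemma 4.7.** Suppose that $\operatorname{Re}s_0>0$, that $g$ is nonconstant, and that

$$(I+\mathcal K/s_0)v\equiv Xg,\qquad\mathcal Cg+Yv\equiv0.\tag{4}$$

Then, for all $k_1,k_2>0$ and $\tau\ge0$, there is an unstable system with $C=\mathcal C^T$ and $M=\tau D$, whose products $\alpha_iD_i$ are the numbers $D_bX_{br}/(a_rY_{rb})$.

*Proof:* Put $\Phi(s)=\mathcal C+sY(s+\mathcal K)^{-1}X$. Since $\Phi\mathbf 1=\mathbf 1$ and $\Phi(s_0)g\equiv0$, the matrix $\Phi(s_0)$ is singular. As $s\downarrow0$, $\Phi(s)$ tends to $\mathcal C+\mathbf 1\pi^T$ for a probability vector $\pi$. This limit is nonsingular, so $\det\Phi$ does not vanish identically.

Take the buses as passive nodes, joined by lines with Laplacian $\delta K_B$. For every pair $i=(b,r)$, put a controlled node in area $r$ with

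$$D_i=D_bX_{br},\qquad a_i=a_rY_{rb},\qquad M_i=\tau D_i .$$

Attach it to bus $b$ by a line of susceptance $D_i$. Set $k_3L=L_0$ and $P=0$, so that Assumption 2.1 holds with $\theta^*=0$.

Let $\sigma=\tau s^2+s$ and $\gamma=1/(1+\sigma)$. For area inputs $u$, the node and bus equations give

$$\sigma D_i\theta_i=(1-\gamma)Y_{rb}u_r+\gamma\sigma D_i\theta_b,\qquad(\gamma\sigma D_B+\delta K_B)\theta_B=\gamma Y^Tu .$$

Therefore

$$F^T=(1-\gamma)I+\gamma^2\sigma\,Y(\gamma\sigma+\delta\mathcal K)^{-1}X .$$

As $\delta\downarrow0$, the matrix $(q+C+F)^T$ evaluated at $\delta s$ converges to $\Phi(s)$, uniformly near $s_0$. By Hurwitz's theorem and Proposition 3.2(a), the system is unstable for small $\delta$. $\square$

Both graphs will be paths. On $\{0,\dots,N\}$, give the vertex $b$ and the edge $(b-1,b)$ the weight $4^{-b}$. The normalized Laplacian is

$$(\mathcal K_Nx)_b=(x_b-x_{b-1})+\tfrac14(x_b-x_{b+1}),$$

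with the terms for missing neighbors omitted. On the differences $x_b-x_{b-1}$, it acts as the tridiagonal Toeplitz matrix with entries $-1,\frac54,-\frac14$. Its nonzero eigenvalues are therefore $\frac54-\cos\frac{k\pi}{N+1}\ge\frac14$, for $k=1,\dots,N$.

**Lemma 4.8.** There is an absolute constant $C_1$ such that, for all large $N$, there exist $s$ with $\operatorname{Re}s>0$ and a complex vector $v$ with these properties:

(a) $x=(I+\mathcal K_N/s)v$ is real, and $\|x\|_\infty\le C_1/\sqrt N$;

(b) the convex hull of the entries of $v$ contains $[-\frac12,\frac12]$.

*Proof:* Put $z=e^{j/\sqrt N}$ and $s=N^{-1}-(1-\bar z)-\frac14(1-z)$. Then

$$\operatorname{Re}s\ge\frac3{8N},\qquad s=-\tfrac34jN^{-1/2}+O(N^{-1}).$$

For a function $f$, let $[f]$ be the vector with entries $f(b/N)z^b$. If $f$ is supported in $[2/N,1-2/N]$, then $(s+\mathcal K_N)[f]=N^{-1}[\mathcal Df]$, where

$$\mathcal Df(t)=f(t)+N\bar z\big(f(t)-f(t-\tfrac1N)\big)+\tfrac14Nz\big(f(t)-f(t+\tfrac1N)\big).$$

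Fix a smooth function $E$ with compact support in $(0,1)$ and $E=1$ on $[\frac13,\frac23]$. Let $w=[E]$. The functions $\mathcal DE$ and $\mathcal D^2E$ are bounded uniformly in $N$. Hence, in the maximum norm,

$$(s+\mathcal K_N)w=O(N^{-1}),\qquad(s+\mathcal K_N)^2w=O(N^{-2}).$$

Set $v=(I+\mathcal K_N/\bar s)\operatorname{Re}w$. The matrix $(s+\mathcal K_N)(\bar s+\mathcal K_N)$ is real, so

$$x=|s|^{-2}\operatorname{Re}\big[(s+\mathcal K_N)^2w+(\bar s-s)(s+\mathcal K_N)w\big]=O(N^{-1/2}).$$

This proves (a). Next,

$$v=\tfrac12(1-s/\bar s)w+\bar s^{-1}\operatorname{Re}[(s+\mathcal K_N)w]=w+O(N^{-1/2}).$$

For $N/3\le b\le2N/3$, the entries $w_b=z^b$ wind around the unit circle in steps of $N^{-1/2}$. This proves (b) for large $N$. $\square$

**Proposition 4.9.** For all $k_1,k_2,\tau$ and $m\ge2$, we have $\Gamma_m\ge\tanh^2(\ell/4)$. If $\ell$ exceeds an absolute constant, then also $\Gamma_m\gtrsim\min\{m,\ell\}\sqrt\ell$.

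*Proof:* For the first claim, take two buses and two areas with unit weights. Put $t=\tanh(\ell/4)$, $g=(1,-1)^T$ and

$$\mathcal K=\tfrac12gg^T,\quad\mathcal C=c\mathcal K,\quad X=\tfrac12(\mathbf 1\mathbf 1^T+tgg^T),\quad Y=\tfrac12(\mathbf 1\mathbf 1^T-tgg^T).$$

The mismatch is $((1+t)/(1-t))^2=\kappa$. For every $c\in(0,t^2)$, (4) holds with $v=(c/t)g$ and $s_0=c/(t^2-c)$.

For the second claim, let $N=\lfloor\ell/4\rfloor$ and $h=\min\{m-1,N\}$, and take $s,v,x$ from Lemma 4.8. Use the buses $0,\dots,N$ and the areas $0,\dots,h$, with weights $4^{-b}$ and $4^{-r}$. Put

$$\mathcal K=\mathcal K_N,\qquad\mathcal C=\beta\mathcal K_h,\qquad\beta=\frac{h\sqrt N}{16C_1},\qquad g_r=r .$$

The entries of $\mathcal K_hg$ lie in $[-1,1]$, and those of $\frac h2\mathbf 1+8\beta x$ lie in $[0,h]$. Hence there are row-stochastic matrices $X',Y'$ with

$$X'g=\tfrac h2\mathbf 1+8\beta x,\qquad Y'v=-\tfrac12\mathcal K_hg .$$

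Let $X$ and $Y$ be the averages of $X'$ and $Y'$ with the row-stochastic matrices whose entries are all equal. Then $Xg\equiv4\beta x$ and $Yv\equiv-\frac14\mathcal K_hg$. So (4) holds with $s_0=s$ and with $4\beta v$ in place of $v$.

Lemma 4.7 gives an unstable system with $h+1\le m$ areas and $c\ge\beta/4\gtrsim\min\{m,\ell\}\sqrt\ell$. All entries of $X$ and $Y$ are at least $1/(2N+2)$. For large $N$, the mismatch is therefore at most $4(N+1)^216^N\le e^{4N}\le\kappa$. $\square$

### C. Fast instabilities

For small $\rho$, the controller has lightly damped modes. We localize one of them mainly on two nodes with very different prices and join these nodes by a line.

**Proposition 4.10.** There is an absolute constant $\vartheta_0>0$ with the following property. Let $\kappa\ge4$, let $n\ge2$ be even, and let $m\ge2n+2$. If

$$\vartheta:=\rho\,n\,\kappa^{1/(4n)}/\sqrt\kappa\le\vartheta_0,$$

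then $\Gamma_m\gtrsim\kappa/\rho$.

*Proof:* Let $W$ be the adjacency matrix of the path $0,\dots,2n$, with weight $n^{-1/2}$ on the first and last edges and weight $1$ on the others. A null vector $\phi$ of $W$ is given by

$$\phi_0=\phi_{2n}=1,\qquad\phi_{2i}=(-1)^in^{-1/2}\quad(0<i<n),$$

with zeros at the odd vertices. It satisfies $\|\phi\|_2^2=3-1/n$. For real $x$ supported on the $n$ odd vertices,

$$\|Wx\|_2^2=\frac{x_1^2+x_{2n-1}^2}n+\sum_{i=1}^{n-1}(x_{2i-1}+x_{2i+1})^2 .$$

Telescoping and the Cauchy–Schwarz inequality give $x_i^2\le2n\|Wx\|_2^2$, so $\|x\|_2^2\le2n^2\|Wx\|_2^2$. Since the path is bipartite, the other $2n$ eigenvalues of $W$ have modulus at least $1/(\sqrt2\,n)$.

Use the nodes $0,\dots,2n$ and one more node $*$, each forming its own area. Put $\beta=\kappa^{1/(4n)}$ and $a_i=\beta^{-2i}$, and let $a_*$ be large. Set $D_i=a_i$ at every node except $2n$, where $D_{2n}=1$. The mismatch is exactly $\kappa$.

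Let $H=I-W/(4\beta)$, so that $H\ge I/2$. For $J>0$, the matrix with entries $J\sqrt{a_ia_k}\,H_{ik}$ has nonpositive off-diagonal entries and positive row sums. It is therefore the principal submatrix of a connected Laplacian $k_3L$ obtained by deleting $*$. Cauchy interlacing for $A^{-1/2}k_3LA^{-1/2}$ gives $c\ge J/2$.

Join the nodes $0$ and $2n$ by a line of susceptance $w$, and let $P=0$. In (3) we then have $f=e_0-e_{2n}$, where $e_i$ are the coordinate vectors. As $a_*\to\infty$, (3) converges locally uniformly in $\operatorname{Re}s>0$ to

$$2+\sigma/w=(e_0-\kappa^{-1/2}e_{2n})^T(1+q+JH)^{-1}(e_0-\kappa^{1/2}e_{2n}).\tag{5}$$

By Hurwitz's theorem, an isolated root of (5) with $\operatorname{Re}s>0$ gives an unstable system for large $a_*$. Weak lines are then added to connect the network.

The matrix $JH$ has the eigenvalue $J$ with eigenvector $\phi$. Its other eigenvalues are at distance at least $J/(6n\beta)$ from $J$. Put

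$$Q=1+q+J,\qquad\Lambda=\frac{(\kappa^{1/4}-\kappa^{-1/4})^2}{3-1/n}\asymp\sqrt\kappa .$$

Where $|Q|\le J/(12n\beta)$, the spectral expansion turns (5) into

$$\big(2+\sigma/w+O(\sqrt\kappa\,n\beta/J)\big)\,Q+\Lambda=0,\tag{6}$$

with an analytic error term and an absolute implied constant.

Now take $M=0$, so that $\sigma=s$, and choose

$$y=\Lambda/8,\qquad J=y^2/\rho-1,\qquad w=k_1y/2,\qquad s=k_1(jy+\rho\zeta),\quad|\zeta|\le2 .$$

For small $\vartheta$ we have $J\asymp\kappa/\rho$, and

$$Q/y=j(1+2\zeta)+O(\vartheta),\qquad2+s/w=2+2j+O(\vartheta),\qquad\sqrt\kappa\,n\beta/J=O(\vartheta).$$

In particular $|Q|\le J/(12n\beta)$. After division by $y$, (6) reads

$$j(2+2j)(1+2\zeta)+8+O(\vartheta)=0 .$$

Without the error term, the root is $\zeta=\frac12+j$. For small $\vartheta_0$, Rouché's theorem gives a root within distance $\frac14$ of it, and there $\operatorname{Re}s\ge k_2/4$. Thus $\Gamma_m\ge J/2\gtrsim\kappa/\rho$. $\square$

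*Proof of Theorem 4.2:* (a) On any bounded range of $\ell$, the stated minimum, $\tanh^2(\ell/4)$ and $\sinh^2(\ell/4)$ are all comparable to $\ell^2$. For $\ell\ge1$, the minimum equals $\min\{m,\ell\}\sqrt\ell$. The lower bound therefore follows from Proposition 4.9. The upper bound follows from Proposition 3.3 for $\ell\le30$ and from Proposition 4.6 for $\ell\ge30$.

(b) In both cases $\rho\le\sqrt\kappa$, so Proposition 3.3 gives the upper bound. If $m\ge\ell$, choose an even $n\in[\ell/8,\ell/4]$. Then $2n+2\le m$ and $\vartheta\le e^2\gamma_0/4$. In the second case choose $n=2$, so that $\vartheta\le2\gamma_0$. For small $\gamma_0$, Proposition 4.10 gives the lower bound. $\square$

**Remark 4.11.** For $m\ge6$ and $\kappa\ge4$, Assumption 4.1 can be weakened by at most a constant factor. In (6), take $n=2$, $M=\tau D$, $J=\nu^2/(k_1k_2)-1$, $w=\tau\nu^2/2$ and $s=j\nu+\zeta$. As $\nu\to\infty$, the equation converges locally uniformly to

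$$(1+2\tau\zeta)(1+2\zeta/k_2)=\mu\Lambda/2 .$$

This has a positive root if $\mu(\kappa^{1/4}-\kappa^{-1/4})^2>5$. Hurwitz's theorem then gives $\Gamma_m=\infty$.

## V. Case study

The constants in Theorem 4.2 are not optimized, so it should be read as a scaling law. Here we evaluate the explicit bounds at moderate $\kappa$.

The IEEE 39-bus study in [1] has $\kappa=608$ and $\rho=4$, for which (1) asks for $c>151.5$. If $k_1\tau\le0.08$, Proposition 3.3 gives $\Gamma_m<37.6$. Raising $\rho$ to $25$ gives $0.85<\Gamma_m<5.68$, by Propositions 3.3 and 4.9. The simulation in [1] is stable at $c\approx1.9$. This is consistent with our results, because $\Gamma_m$ is a worst case over all networks.

The $L^p$ estimate improves on the quadratic one well before $\ell=30$ when $\rho$ is large and $\mu$ is small. For $y\ge2\sqrt\kappa$, Lemma 4.5 with $\epsilon=\frac12$ gives $\|T\|\le\frac12+\mu\sqrt\kappa$. For $y<2\sqrt\kappa$ and any fixed $\epsilon$, Lemma B.1 gives $\|G\|\le2^{1-2\epsilon}/(2\epsilon c-y^2/\rho)$ once the denominator is positive. Together with the bound on $F$, this yields, for fixed $\kappa$,

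$$\limsup_{\rho\to\infty,\ \mu\to0}\Gamma_\infty\le\min_{0<\epsilon\le1/2}\frac{(\kappa/4)^\epsilon}{2\epsilon^{3/2}\sqrt{1-\epsilon}} .$$

For $\kappa=10^5$ and $\kappa=10^6$, the right-hand side is below $43$ and $57$. The corresponding values of $\sinh^2(\ell/4)$ are about $78.6$ and $249.5$.

## VI. Conclusion

When prices and damping are mismatched, MLPIAC needs a minimum amount of coordination to be stable on every lossless network. Under Assumption 4.1, and for large $\kappa$, this amount is of order $\min\{m,\ln\kappa\}\sqrt{\ln\kappa}$ once $k_2/k_1\ge30\sqrt\kappa/\ln\kappa$. The first factor comes from the decay time of the consensus protocol, and the second from amplification in the power network. With at least $\ln\kappa$ areas, the requirement jumps to order $\kappa k_1/k_2$ when $k_2/k_1$ falls a sufficiently large constant factor below that value.

The sharp constants remain to be found, as does the behavior between the two regimes when there are fewer than $\ln\kappa$ areas. Our unstable examples use units of very different sizes and, in the slow case, weak lines. How far bounds on these quantities reduce the threshold is also open.

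## Appendix A. Preliminaries on Laplacian matrices

The following is the finite-graph case of the sector inequality of [9].

**Lemma A.1.** If $K$ is a symmetric Laplacian with nonnegative weights, then $\operatorname{Re}\big(e^{\pm j\psi}(x^\sharp)^TKx\big)\ge0$ for every complex vector $x$.

*Proof:* The form is a nonnegative combination of the terms $(x_i^\sharp-x_k^\sharp)(x_i-x_k)$. By continuity, we may assume that the segment $z(t)=x_k+t\delta$, with $\delta=x_i-x_k$ and $t\in[0,1]$, avoids $0$. Since $(2-p)/p=\cos\psi$,

$$\delta\,\frac{d}{dt}z^\sharp=\frac p2|z|^{p-2}|\delta|^2\big(1+\zeta(t)\cos\psi\big),\qquad|\zeta(t)|=1 .$$

The product of this expression with $e^{\pm j\psi}$ has nonnegative real part. Integration over $t$ proves the claim. $\square$

## Appendix B. Preliminaries on consensus dynamics

The first estimate below is a standard interpolation bound. Estimates of the second kind, in terms of spectrum and dimension only, are studied in [14].

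**Lemma B.1.** Suppose there are exactly $m$ areas. On $\mathcal H$ with the norm $\|\cdot\|_{A_R}$, the map $e^{-tC}$ is a contraction for $t\ge0$, and

$$\|e^{-tC}\|\le2^{1-2\epsilon}e^{-2\epsilon ct},\qquad\|e^{-5mC/c}\|\le1/e .$$

*Proof:* The matrix $e^{-tC}$ is nonnegative, has unit column sums and fixes $A_R\mathbf 1$. It is therefore a contraction, by Jensen's inequality.

Let $\Pi$ be the projection onto $A_R\mathbf 1$ along $\mathcal H$. The norm of $e^{-tC}-\Pi$ is at most $2$ for $p=1$ and at most $e^{-ct}$ for $p=2$. The Riesz–Thorin theorem gives the first bound.

On $\mathcal H$, the contraction $U=e^{-C/c}$ has eigenvalues $z_1,\dots,z_{m-1}\in(0,1/e]$. By the Cayley–Hamilton theorem, $U^k$ equals the Newton interpolation polynomial of $z^k$ at these points, evaluated at $U$. The divided difference of order $i$ has modulus at most $\binom ki e^{-(k-i)}$, and each factor $U-z_l$ has norm at most $2$. Hence

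$$\|U^k\|\le\sum_{i=0}^{m-2}\binom kie^{-(k-i)}2^i\le9^{m-2}\Big(\frac1e+\frac29\Big)^k\le9^{m-2}e^{-k/2}.$$

Taking $k=5m$ gives the second bound. $\square$
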